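# THE OPTIMAL RATE FOR ESTIMATING CORRELATION FROM HIGHS AND LOWS WHEN PRICES JUMP

Claude

*Autonomous unpublished manuscript*

When two log prices form a Lévy process, the correlation $\rho$ of their Brownian parts can be recovered from $N$ daily returns only at a logarithmic rate. We show that the daily high and low of each asset make the rate polynomial, although no extremes of any linear combination are observed. If the jumps have activity index $r\in[1,2)$ and are otherwise unknown, and $\rho\neq0$, then an explicit estimator has error of order
$$N^{-(2-r)/(4-2r+\nu)},\qquad \nu=\pi/\arccos(-|\rho|).$$
No estimator based on the opening, high, low and closing prices has a better exponent. The optimal exponent therefore depends on the correlation being estimated.

**1. Introduction.** Two prices may move together because their Brownian parts are correlated, or because they jump at the same instants. The two kinds of dependence have to be hedged differently, and much work has gone into separating them with high-frequency data; see Mancini and Gobbi (2012) and Aït-Sahalia and Xiu (2016). With daily returns, the separation is a severely ill-posed deconvolution problem [Neumann and Reiss (2009)]. If the $r$th powers of the jumps are summable, the rate for the Brownian covariance matrix from $N$ days is only $(\log N)^{-(2-r)/2}$ [Belomestny and Trabs (2018)].

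The daily record also contains the high and the low, whose value for estimating volatility has been known since Parkinson (1980) and Garman and Klass (1980). For currencies, cross rates allow covariances to be found by polarization [Brandt and Diebold (2006)]. Rogers and Zhou (2008) took up the harder case in which only the separate extremes of the two assets are seen. For Brownian prices, their quadratic estimator has half the variance of the open–close estimator at $\rho=0$. It was badly biased on simulated jump data, however, and they ended by doubting that highs and lows give a reliable advantage. Popov (2016) refined their estimator, and Simsek (2025) uses intraday highs and lows for spot covariance. As far as we know, the gains established for correlation in this literature are constant factors.

We shall see that, in the presence of jumps, highs and lows change the rate. The informative days are those on which both assets open very near an extreme. On such a day the pair of prices has started near the vertex of a quadrant and stayed inside it. Near the vertex the Brownian part dominates, and in coordinates which make it standard, the quadrant is a wedge whose angle is determined by $\rho$. For Brownian motion, the chance of survival from distance $\varepsilon$ in a wedge of angle $\pi/\nu$ is of order $\varepsilon^\nu$ [Spitzer (1958)]. So about $N\varepsilon^\nu$ days tell us about the process at scale $\varepsilon$, where the jumps cause a bias of order $\varepsilon^{2-r}$.

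Section 2 turns this into an estimator. Section 3 proves that nothing else in the six-dimensional law of the data gives a better exponent, even though that law is not available in closed form.

**2. Estimating correlation.** Let the log prices $X=(X_1,X_2)$, measured from the open, be a Lévy process with generator $A=\frac12\Sigma:\nabla^2+J$. Here the colon denotes the trace inner product, and
$$Jf(x)=b\cdot\nabla f(x)+\int\big[f(x+y)-f(x)-y\cdot\nabla f(x)1_{\{|y|\le1\}}\big]\,\Pi(dy).$$
Fix $r\in[1,2)$ and put $s=2-r$. We write $X\in\mathcal C(r,M)$ if the eigenvalues of $\Sigma$ lie in $[1/M,M]$ and
$$\eta\equiv|b|+\int(|y|^r\wedge1)\,\Pi(dy)\le M.$$
No moments, symmetry or smoothness are required of $\Pi$. The data are $N$ independent copies of $(H,L,S)$, where
$$H_i=\sup_{0\le t\le1}X_i(t),\qquad L_i=\inf_{0\le t\le1}X_i(t),\qquad S_i=X_i(1).$$
We wish to estimate $\rho=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}$. Set $\nu(\rho)=\pi/\arccos(-|\rho|)$, which lies in $(1,2)$ when $0<|\rho|<1$.

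THEOREM 1. *There is an estimator $\hat\rho_N$, depending only on the data and on $r$, such that for all $M>1$ and $\rho_0>0$,*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\ \sup_{X\in\mathcal C(r,M),\,|\rho|\ge\rho_0}P\Big(|\hat\rho_N-\rho|>KN^{-s/(2s+\nu(\rho))}\Big)=0.$$

THEOREM 2. *Let $0<|\rho_0|<1$, $M>1/(1-|\rho_0|)$ and $\theta>0$, and put*
$$\delta_N=N^{-s/(2s+\nu(\rho_0))-\theta}.$$
*For large $N$ there are two processes in $\mathcal C(r,M)$, with Brownian correlations $\rho_0+\delta_N$ and $\rho_0-\delta_N$, such that the total variation distance between the two laws of the data tends to zero. If only the returns $S$ are observed, the same is true with $\delta_N=N^{-\theta}$.*

REMARK. Under one of these two processes, any estimator errs by at least $\delta_N$ with probability at least $\frac12-o(1)$. Thus the exponent in Theorem 1 is locally minimax at every $\rho\ne0$, whereas returns alone give no power of $N$. For example, jumps of finite variation ($r=1$) and $\rho=1/2$ give the rate $N^{-2/7}$.

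We now define the estimator. Let $Q=(0,\infty)^2$, and fix a nonzero $\psi\in C_c^\infty(Q)$ with $\psi\ge0$. For $\varphi\in C_c^\infty(Q)$ and $\varepsilon\le1$, write $\varphi_\varepsilon(x)=\varphi(x/\varepsilon)$, and compute from one day's data the symmetric matrix
$$Z_\varphi(\varepsilon)=\int_{\{x:\,x+L\in Q\}}\big[\nabla^2\varphi_\varepsilon(x)\,\psi(x+S)-\varphi_\varepsilon(x)\,\nabla^2\psi(x+S)\big]\,dx.\tag{1}$$
Choose $\varphi_1,\varphi_2,\ldots\in C_c^\infty((0,1)^2)$ with integral zero, whose span is $C^2$-dense among all such functions, and with $\sum\|\varphi_k\|_{C^2}^2<\infty$. Regard $Z(\varepsilon)=(Z_{\varphi_k}(\varepsilon))_k$ as a square-summable sequence, and let $\bar Z(\varepsilon)$ be its average over the days. Put
$$\hat\Theta=\arg\min\{\|\Theta:\bar Z(\varepsilon)\|:\ \Theta\text{ symmetric},\ \operatorname{tr}\Theta=1\},\tag{2}$$
taking the minimizer of least norm. This estimates $\Sigma/\operatorname{tr}\Sigma$.

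To choose $\varepsilon$, let $n_+(\varepsilon)$ count the days with $(-L_1,-L_2)\in[0,\varepsilon]^2$, and let $n_-(\varepsilon)$ count those with $(-L_1,H_2)\in[0,\varepsilon]^2$. Take the smallest dyadic $\varepsilon\le1$ such that
$$\max\{n_+(\varepsilon),n_-(\varepsilon)\}\ge\varepsilon^{-2s}.\tag{3}$$
If $n_+\ge n_-$ there, set $\hat\rho_N=\hat\Theta_{12}/(\hat\Theta_{11}\hat\Theta_{22})^{1/2}$. Otherwise apply (2) to $(X_1,-X_2)$ and reverse the sign of the result. If any step is undefined, set $\hat\rho_N=0$.

The analysis needs three lemmas. The first is a barrier argument of the kind used for boundary Harnack inequalities; compare Chen, Kim, Song and Vondraček (2012). Under $P_x$ the process starts at $x$, and $c,C$ denote positive constants which may change from line to line.

LEMMA 1. *Let $X\in\mathcal C(r,M)$ have $\Sigma=I$, and let $1\le\nu\le\nu_1<2$. Let $\tau$ be the exit time from the wedge $\mathcal W=\{x\in\mathbb C:0<\arg x<\pi/\nu\}$, and $d(x)$ the distance to its boundary. For $x\in\mathcal W$ and any disc $B\subset\mathcal W$,*
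$$P_x(\tau>1/4)\le C\,d(x)(|x|\wedge1)^{\nu-1},$$
$$P_x(\tau>1,\ X(1)\in B)\ge c\,d(x)|x|^{\nu-1}\qquad(|x|\le c).$$
*The constants depend only on $r,M,\nu_1$ and on bounds for the radius and center of $B$.*

PROOF. Increasing $r$ enlarges the class, so suppose $r>\nu_1$, and put $\alpha=(2-r)/4$. Let $h=\operatorname{Im}x^\nu$ on $\mathcal W$ and $h=0$ elsewhere. In $\mathcal W$, $h$ is harmonic, $h\asymp d|x|^{\nu-1}$ and $|\nabla h|=\nu|x|^{\nu-1}$. Set
$$F_\pm=(h\pm h^{1+\alpha})\chi,$$
where $0\le\chi\le1$ is smooth, equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Then $0\le F_\pm\le2(|x|^\nu\wedge1)$ and $|\nabla F_\pm|\le C|x|^{\nu-1}$, and inside $\mathcal W$ we have $|\nabla^2F_\pm|\le C|x|^{\nu-1}/d$.

Take $x\in\mathcal W$ with $|x|\le1/4$, and split the jump integral at $|y|=d/2$ and $|y|=|x|$. Use the bounds on $\nabla^2F_\pm$, $\nabla F_\pm$ and $F_\pm$ for the three pieces, and $\int_{d/2<|y|\le1}|y|\,\Pi(dy)\le Cd^{1-r}$ for the compensator. This gives
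$$|JF_\pm(x)|\le C|x|^{\nu-1}d^{1-r}.$$
On the other hand,
$$\pm\Delta F_\pm=\alpha(1+\alpha)h^{\alpha-1}|\nabla h|^2\asymp d^{\alpha-1}|x|^{(\nu-1)(1+\alpha)}.$$
The ratio of the first bound to the second is at most $C|x|^{2-r-\alpha\nu}\le C|x|^{2\alpha}$. Since $2-(1+\alpha)\nu\ge2\alpha$, it follows for all small $R$ that $\pm AF_\pm\ge cR^{-2\alpha}$ on $\mathcal W\cap\{|x|<R\}$.

Let $\sigma$ be the exit time from this set. Apply Dynkin's formula on relatively compact subsets, and pass to the limit by quasi-left-continuity. We obtain
$$E_x\sigma\le CR^{2\alpha}h(x),\qquad E_xF_+(X(\sigma))\ge h(x).$$
Next apply Dynkin's formula to a smooth function rising from $0$ at radius $R/2$ to $1$ at radius $R$. For $|x|\le R/2$ this gives
$$P_x(|X(\sigma)|\ge R)\le C_RE_x\sigma\le C_Rh(x).$$
If $\tau>1/4$, then $\sigma>1/4$ or $|X(\sigma)|\ge R$. This proves the upper bound for $|x|\le R/2$. When $\nu=1$ it extends to every $x$ by translation. The bound for half-planes then covers $|x|>R/2$ in any $\mathcal W$.

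For the lower bound, fix $R$ so small that $E_x[F_+(X(\sigma));\sigma>1/2]\le h(x)/4$. Since $F_+(X(\sigma))>0$ forces $|X(\sigma)|\ge R$, we can then fix $a>0$ such that the event $\{F_+(X(\sigma))\le a\}$ also contributes at most $h(x)/4$. Hence
$$P_x\big(\sigma\le1/2,\ F_+(X(\sigma))>a\big)\ge h(x)/4.$$
On this event $|X(\sigma)|\le1$ and $d(X(\sigma))\ge c$. From there, with probability at least $c$, the process stays close to the segment which reaches the center of $B$ at time $1$. To see this, fix a small threshold. With probability bounded below there are no jumps above it. The compensated smaller jumps are uniformly small with probability at least $1/2$, by Doob's inequality. Finally, the independent Brownian part stays near any given line of bounded slope with probability bounded below. □

From now on $\tau$ is the exit time from $Q$. The map $\Sigma^{-1/2}$ sends $Q$ to a wedge of angle $\arccos(-\rho)$, and changes $M$ by a bounded amount. So for $\rho\ge\rho_0$, with $\nu=\nu(\rho)$,
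$$P_x(\tau>1/4)\le C\min(x_1,x_2)(|x|\wedge1)^{\nu-1}.\tag{4}$$
For $\rho\le0$, enlarging the wedge gives
$$P_x(\tau>1/4)\le C|x|^{\nu_1}\qquad\text{for each fixed }\nu_1<2.\tag{5}$$
In the next two lemmas $X\in\mathcal C(r,M)$ and $\rho\ge\rho_0$, and constants are uniform over such $X$. Write $P_tf(x)=E_x[f(X(t));\tau>t]$ and $u=P_1\psi$, with $u=0$ off $Q$. By Lemma 1,
$$u(x)\asymp\min(x_1,x_2)|x|^{\nu-1}\qquad(x\in Q,\ |x|\le c).\tag{6}$$

LEMMA 2. *The function $u$ is Lipschitz on $\mathbb R^2$, with $|\nabla u(x)|\le C(|x|\wedge1)^{\nu-1}$.*

PROOF. By (4), $u$ tends to zero at $\partial Q$. By symmetry it is therefore enough to compare $x\in Q$ with $x'=x+(\ell,0)$ for $0<\ell\le|x|\wedge1$. Let $\tau\le\tau'$ be the exit times of $x+X$ and $x'+X$. Then
$$|u(x')-u(x)|\le C\ell P(\tau>1)+CP(\tau\le1<\tau').$$

If $1/2<\tau\le1<\tau'$, then $\inf_{[1/2,1]}(x_1+X_1)\in[-\ell,0]$. Given the path up to time $1/4$, this infimum has a bounded density, because of the Gaussian increment over $[1/4,1/2]$. So this case has probability at most $C\ell P(\tau>1/4)$.

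On $E=\{\tau\le1/2,\ \tau<\tau'\}$, the first coordinate of $x'+X(\tau)$ is at most $\ell$. Put $V=((x_2+X_2(\tau))\wedge1)1_E$. By (4) and the strong Markov property,
$$P(\tau\le1/2,\ \tau'>1)\le C\ell\,E(\ell+V)^{\nu-1}.$$
The two bounds of Lemma 1 for a half-plane give
$$c\,EV\le P\big(E,\ x_2+X_2>0\text{ on }[0,\tau+1]\big)\le C(x_2\wedge1).$$
Jensen's inequality and (4) finish the proof. □

The estimating equation expresses the fact that a generator commutes with its semigroup. Hansen and Scheinkman (1995) used this fact for stationary Markov processes. Here we apply it to the killed process, whose transitions the lows allow us to observe.

LEMMA 3. *For all small $\varepsilon$, and all symmetric $\Gamma$ of trace zero,*
$$\|\Sigma:EZ(\varepsilon)\|\le C\eta\,\varepsilon^{\nu+s},\qquad \|\Gamma:EZ(\varepsilon)\|\ge c\,\varepsilon^\nu|\Gamma|.\tag{7}$$

PROOF. Let $\varphi\in C_c^\infty(Q)$ have integral zero. The adjoint of $P_t$ is the killed semigroup of $-X$ [Hunt's switching identity; Bertoin (1996), Chapter II]. Dynkin's formula for $X$ and for $-X$ shows that $\langle\varphi_\varepsilon,P_t\psi-\psi\rangle$ equals both
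$$\int_0^t\langle\varphi_\varepsilon,P_vA\psi\rangle\,dv\qquad\text{and}\qquad\int_0^t\langle A^*\varphi_\varepsilon,P_v\psi\rangle\,dv.$$
The integrands are right-continuous, so they agree at $v=1$. By Fubini's theorem,
$$EZ_\varphi(\varepsilon)=\langle\nabla^2\varphi_\varepsilon,u\rangle-\langle\varphi_\varepsilon,P_1\nabla^2\psi\rangle.$$
Consequently
$$\tfrac12\Sigma:EZ_\varphi(\varepsilon)=\langle\varphi_\varepsilon,P_1J\psi\rangle-J\Phi(0),\qquad\Phi(y)\equiv\int\varphi_\varepsilon(x)u(x+y)\,dx.$$

The first term is $O(\eta\varepsilon^{2+\nu})$ by (4). For $|y|\le\varepsilon$ and $k\le2$, (4) also gives $|\nabla^k\Phi(y)|\le C\varepsilon^{2+\nu-k}$. For $|y|>\varepsilon$, Lemma 2 and $\int\varphi=0$ give $|\Phi(y)|\le C\varepsilon^3(|y|\wedge1)^{\nu-1}$. Now
$$\int_{|y|\le\varepsilon}|y|^2\,\Pi(dy)\le\eta\varepsilon^s,\qquad\int_{|y|>\varepsilon}(|y|\wedge1)^q\,\Pi(dy)\le\eta\varepsilon^{q-r}\quad(0\le q\le1).$$
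Since $s\le1$, these bounds yield
$$|\Sigma:EZ_\varphi(\varepsilon)|\le C_\varphi\,\eta\,\varepsilon^{\nu+s}.\tag{8}$$
If $\varphi$ is supported in $(0,1)^2$, then $C_\varphi\le C\|\varphi\|_{C^2}$. This proves the first assertion.

Suppose the second fails along a sequence of processes, of unit matrices $\Gamma$, and of $\varepsilon\to0$. Pass to a subsequence along which $\Sigma$ and $\Gamma$ converge and, by Lemma 2, $\varepsilon^{-\nu}u(\varepsilon x)\to v(x)$ locally uniformly. Then $\varepsilon^{-\nu}EZ_\varphi(\varepsilon)\to\int v\nabla^2\varphi$. For the limiting matrices, the distribution $\Gamma:\nabla^2v$ is therefore constant on $(0,1)^2$, and by (8), $\Sigma:\nabla^2v$ is constant on $Q$.

The latter constant is zero. Indeed, testing against a bump dilated by $R$ shows that it is $O(R^{\nu-2})$, and $\nu<2$. In wedge coordinates, then, $v$ is harmonic, and by (6) it is comparable to $\operatorname{Im}x^\nu$. Mapping the wedge onto a half-plane by $x\mapsto x^\nu$ shows that $v$ is a positive multiple of $\operatorname{Im}x^\nu$.

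If $\Gamma'$ represents $\Gamma$ in these coordinates, it follows that
$$\operatorname{Im}\big[(\Gamma'_{11}-\Gamma'_{22}+2i\Gamma'_{12})\,x^{\nu-2}\big]$$
is constant on an open set. Hence $\Gamma'$ is a multiple of $I$, so $\Gamma$ is a multiple of $\Sigma$. This is impossible for a unit matrix of trace zero. □

PROOF OF THEOREM 1. By reflection suppose $\rho\ge\rho_0$. Put $\varepsilon_*=N^{-1/(2s+\nu)}$ and fix $\nu_1\in(\nu(\rho_0),2)$. By (4)–(6), for small $\varepsilon$,
$$En_+(\varepsilon)\asymp N\varepsilon^\nu,\qquad En_-(\varepsilon)\le CN\varepsilon^{\nu_1}.$$
Let $K$ be large. Summing Markov's inequality over dyadic scales, the probability that (3) holds for some $\varepsilon\le\varepsilon_*/K$ is at most $C/K$. Likewise, the probability that $n_-(\varepsilon)\ge\varepsilon^{-2s}$ for some $\varepsilon\le2K\varepsilon_*$ is at most $C_K\varepsilon_*^{\nu_1-\nu}\to0$. By Chebyshev's inequality, (3) holds at the dyadic scale in $[K\varepsilon_*,2K\varepsilon_*)$ with probability tending to one.

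So, outside probability $C/K+o(1)$, we select the sign $+$ and one of $O(\log K)$ scales in $[\varepsilon_*/K,2K\varepsilon_*]$. It suffices to treat each such scale separately.

Since $\|Z(\varepsilon)\|\le C1_{\{-L\in[0,\varepsilon]^2\}}$, the error $e=\|\bar Z(\varepsilon)-EZ(\varepsilon)\|$ satisfies $Ee^2\le C\varepsilon^\nu/N$. Thus $e=O_P(\varepsilon^{\nu+s})$. With $\Theta=\Sigma/\operatorname{tr}\Sigma$, (2) and (7) give
$$(c\varepsilon^\nu-e)|\hat\Theta-\Theta|\le\|(\hat\Theta-\Theta):\bar Z\|\le2\|\Theta:\bar Z\|\le C(\eta\varepsilon^{\nu+s}+e).\tag{9}$$
Hence $\hat\Theta-\Theta=O_P(\varepsilon_*^s)$ uniformly, and the same follows for $\hat\rho_N-\rho$. □

REMARK. (i) Since $\Sigma$ is estimated up to scale, the Brownian hedge ratio $\sigma_{12}/\sigma_{11}$ is obtained at the same rate.

(ii) The days may be independent with different laws in $\mathcal C(r,M)$, provided their matrices $\Sigma$ are proportional. The proof is the same, with $u$ replaced by its average over the days.

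(iii) Suppose that each of the $N$ periods has length $T\le1$. The rescaled process $X(Tt)/\sqrt T$ has $\eta\le2MT^{s/2}$. Use the threshold $(T\varepsilon^2)^{-s}$ in (3), and $\varepsilon_*=(NT^s)^{-1/(2s+\nu)}$ in the proof. Then (9) gives error $O_P(T^{s/2}\varepsilon_*^s)$ whenever $NT^s\to\infty$. For $T=1/N$ and $r>1$ this is
$$N^{-\frac s2\cdot\frac{2+\nu}{2s+\nu}}.$$
It is faster by a power of $N$ than $(N\log N)^{-s/2}$, the minimax rate for variance and covariance from high-frequency returns [Jacod and Reiss (2014), Papagiannouli (2020)].

**3. Optimality of the rate.** Following Jacod and Reiss (2014), we conceal a change in the Brownian part by a change in the small jumps. We must now conceal it from the extremes as well, and for this we leave the law of each separate asset exactly unchanged.

Given $K\ge2$, let $\mu$ be an odd polynomial on $[-1,1]$, extended by zero, with $\int y\mu(y)\,dy=1$ and $\int y^k\mu(y)\,dy=0$ for $2\le k\le K$. For $\varrho\in(-1,1)$ and small $\varepsilon,\delta$, let $X^\pm$ be a Brownian motion with unit variances and correlation $\varrho\pm\delta$, plus an independent compound Poisson process with Lévy density
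$$\delta\varepsilon^{-4}\big(|\mu(y_1/\varepsilon)\mu(y_2/\varepsilon)|\mp\mu(y_1/\varepsilon)\mu(y_2/\varepsilon)\big).\tag{10}$$
Both processes are symmetric, and they have $\eta\le C_K\delta\varepsilon^{-s}$. Since $\int\mu=0$, *the processes $X_i^+$ and $X_i^-$ have the same law for each $i$.* Reflecting one coordinate changes $\varrho$ to $-\varrho$ and exchanges the labels $\pm$.

The difference of the generators is
$$(A^+-A^-)f(x)=2\delta\Big[\partial_1\partial_2f(x)-\varepsilon^{-2}\int f(x+\varepsilon y)\mu(y_1)\mu(y_2)\,dy\Big].$$
By Taylor's theorem, its $L^1$ norm is at most $C\delta\varepsilon^{K-1}\|\nabla^{K+1}f\|_1$. The densities $q_t^\pm$ of $X^\pm(t)$ satisfy
$$q_t^+-q_t^-=\int_0^t(A^+-A^-)(q_v^+*q_{t-v}^-)\,dv,$$
and the convolution has a Gaussian factor of covariance at least $ctI$. Hence
$$\|q_t^+-q_t^-\|_1\le C\delta\,(\varepsilon/\sqrt t)^{K-1}.\tag{11}$$
This remains true if a small fixed Brownian component is removed from one coordinate of both processes.

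Let $\mathcal D(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. It decreases under measurable maps and is subadditive over products. By the triangle inequality, the distance $\mathcal D$ between two joint laws is comparable, up to absolute constants, to the sum of two terms: the distance between the first marginals, and the mean distance between the conditional laws. We call this the chain rule.

For the moment we retain only lows and closes, in the form
$$Y=(\xi,\zeta)\in\bar Q\times\bar Q,\qquad\xi=-L,\quad\zeta=S-L.$$
Let $P_\varrho$ be the law of $Y$ for Brownian motion with unit variances and correlation $\varrho$. Put $\omega=\pi/\arccos(-\varrho)>1$.

LEMMA 4. *The following bounds hold locally uniformly in $\varrho$.*

(i) *For small $\delta>0$, $\mathcal D(P_\varrho,P_{\varrho+\delta})\le C\delta^2\log^C(1/\delta)$.*

(ii) *Let $P'$ be the law of $Y$ when independent jumps are added at rate $\lambda\le1$, with a jump density bounded by $C_0\ell^{-2}$ and supported in $[-\ell,\ell]^2$, where $\ell$ is small. If $0<\beta<\min(1,2/\omega)$, then for every $p$,*
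$$\mathcal D(P_\varrho,P')\le C(\lambda^{1+\beta}+\ell^p).$$

PROOF. Let $(R,\vartheta)$ and $(R',\vartheta')$ be the polar coordinates, in the wedge, of $x,z\in Q$. The transition density at time $1$ of the Brownian motion killed on leaving $Q$ is
$$k(x,z)=\frac{2\omega\,e^{-(R^2+R'^2)/2}}{\pi\sqrt{1-\varrho^2}}\sum_{j\ge1}I_{j\omega}(RR')\sin(j\omega\vartheta)\sin(j\omega\vartheta');\tag{12}$$
see Iyengar (1985) and Metzler (2010). Since $P(\xi<x,\,S\in dy)=k(x,x+y)\,dy$, the density of $Y$ is
$$f=(\partial_{x_1}+\partial_{z_1})(\partial_{x_2}+\partial_{z_2})k.$$

(i) Insert the series $I_{j\omega}(t)=\sum_n(t/2)^{j\omega+2n}/(n!\,\Gamma(j\omega+n+1))$ and differentiate term by term. The two space derivatives cost $(1+1/R+1/R')^2$ times a polynomial in $j,n,R,R'$. Each derivative in $\varrho$ costs such a polynomial times $1+|\log R|+|\log R'|$.

With polynomial weights in $j$ and $n$, the positive terms of the Bessel series sum to at most $Ct^\omega(1+t)^Ce^t$. For $t\ge1$, this follows from $I_{j\omega}(t)\le e^t$ and the factorial decay of the terms with $j+n\ge Ct$. Since $\omega>1$, we conclude that
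$$|\partial_\varrho^if(x,z)|\le B(x,z)\equiv\frac{C(1+|x|+|z|)^C}{|x||z|}\qquad(i\le2).$$
A nonnegative function $F$ with $F,|F''|\le B$ on an interval satisfies $F'^2\le CBF$ on any interior subinterval [Glaeser (1963)]. Thus $(\sqrt{f_{\varrho+\delta}}-\sqrt{f_\varrho})^2\le C\delta^2B$. Integrate this over $|x|,|z|\le\log(1/\delta)$, and use Gaussian tails outside.

(ii) Write $f_1$ for the density of $Y$ when there is exactly one jump, at a uniform time $t$; its existence is shown below. Two or more jumps have probability $O(\lambda^2)$, so
$$\mathcal D(P_\varrho,P')\le C\lambda^2+C\int\min(\lambda f_1,\lambda^2f_1^2/f).\tag{13}$$

To compare $f_1$ with $f$, fill in the jump by inserting a Brownian bridge of duration $\ell^2$. The jump law is at most a constant multiple of the law of a Brownian increment over time $\ell^2$. So the law of the lengthened path is at most $C$ times that of Brownian motion on $[0,1+\ell^2]$.

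Let $\tilde f$ be the density of $Y$ for this longer Brownian motion. Let $\pi_*$ be the conditional probability, given the original path, that the bridge stays in $L+Q$. When it does, $Y$ is unchanged, and therefore
$$E[\pi_*;Y\in dy]\le C\tilde f(y)\,dy.\tag{14}$$

We claim that $E\pi_*^{-\beta}\le C$. Put
$$\bar h(x)=\min(x_1,x_2,1)\,(\max(x_1,x_2)\wedge1)^{\omega-1}.$$
For small $x$ and $z$ the first term of (12) dominates, because $|\sin j\vartheta|\le j\sin\vartheta$ on $[0,\pi]$. Also, the probability that a bridge stays in $Q$ increases with each coordinate of its endpoints. Hence a bridge of unit duration from any $x\in Q$ to any $z\in Q$ stays in $Q$ with probability at least $c\bar h(x)\bar h(z)$.

Given $t$, the heights $X(t-)-L$ and $X(t)-L$ are at least the heights above the infima over $[0,t)$ and $[t,1]$, respectively. These are independent, with the laws of $\sqrt t\,\xi$ and $\sqrt{1-t}\,\xi$ under $P_\varrho$. As $\ell\le1$ and $\bar h(ax)\ge(a\wedge1)^\omega\bar h(x)$, we obtain
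$$E\pi_*^{-\beta}\le C\big(E_\varrho\bar h(\xi)^{-\beta}\big)^2\int_0^1[t(1-t)]^{-\omega\beta/2}\,dt.$$
The integral is finite. Moreover $P_\varrho(\xi\le x)\le C\bar h(x)$, by (12) for $|x|\le2$ and by the one-dimensional bound otherwise. Summing over dyadic rectangles shows that $E_\varrho\bar h(\xi)^{-\beta}<\infty$ for $\beta<1$. This proves the claim.

In particular $\pi_*>0$ almost surely, so $f_1$ exists by (14). Conditional Jensen's inequality now gives
$$\int f_1(f_1/\tilde f)^\beta\le CE\pi_*^{-\beta}\le C.\tag{15}$$

It remains to remove the extra time. We show that for every $p$,
$$\int(\tilde f-2f)^+=O(\ell^p).\tag{16}$$
By scaling, $\tilde f(y)=a^4f(ay)$ with $a=(1+\ell^2)^{-1/2}$. Up to mass $O(\ell^p)$, we may restrict attention to $O(\log^4(1/\ell))$ dyadic boxes
$$\xi_i\in[d_i,2d_i],\qquad\zeta_i\in[d_i',2d_i'],\qquad\ell^p\le d_i,d_i'\le\ell^{-1/4}.$$
For one box, define $Y^*$ by taking the infimum of coordinate $i$ only over $[\ell d_i^2,\,1-\ell d_i'^2]$. Outside probability $Ce^{-c/\ell}$, the oscillations in the omitted windows are less than $d_i/2$ and $d_i'/2$. In that case $Y=Y^*$ as soon as either vector satisfies $\xi_i\ge d_i/2$ and $\zeta_i\ge d_i'/2$ for both $i$. On this region, $f$ and the density $f^*$ of $Y^*$ therefore differ by at most $Ce^{-c/\ell}$ in $L^1$.

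Split off from the Brownian motion a small multiple of a standard planar Brownian motion. Its increments over the omitted windows exhibit $Y^*$ as a Gaussian vector plus an independent vector. The four Gaussian components are independent, with standard deviations $c\sqrt\ell\,d_i$ and $c\sqrt\ell\,d_i'$. Their joint density $\gamma$ satisfies
$$\gamma(x+v)\le2\gamma(x)+e^{-c/\ell}\gamma(0)$$
whenever each component of $v$ is at most $\ell$ standard deviations. For $y$ in the box, $v=(a-1)y$ has this property. Hence $f^*(ay)\le2f^*(y)+e^{-c/\ell}\gamma(0)$. The volume of the box times $\gamma(0)$ is $O(\ell^{-2})$, and (16) follows.

By (16), (15) and Hölder's inequality, the set $\{\tilde f>4f\}$ has $f_1$-mass $O(\ell^p)$ for every $p$. Off this set, the integrand in (13) is at most $C\lambda^{1+\beta}f_1(f_1/\tilde f)^\beta$. Now apply (15). □

The next result is the central step.

PROPOSITION 1. *Let $0<\rho_0<1$, $\nu=\nu(\rho_0)$ and $\varrho=\pm\rho_0$. There is a constant $C'$ with the following property. For each small $\kappa>0$, all sufficiently large $K$, and $\varepsilon^\nu\le\delta\le\varepsilon^s$, the laws of $Y$ under $X^+$ and $X^-$ satisfy*
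$$\mathcal D=O(\delta^2\varepsilon^{\nu-C'\kappa})\qquad(\varepsilon\to0).$$

PROOF. Put $\Lambda=\varepsilon^{-\kappa}$. Call a quantity *negligible* if it is $O(\varepsilon^p)$, where $p$ can be made arbitrarily large by increasing $K$. Write $U\preceq V$ if $U\le C\Lambda^{C'}V$ plus a negligible term, with the exponent $C'$ independent of $\kappa$ and $K$. We shall use Bernstein's inequality: a coordinate oscillates by more than $x$ during time $t$ with probability at most $C\exp(-cx^2/(t+\varepsilon x))$.

*Step 1: few blocks matter.* Divide $[0,1]$ into $n=\lceil(\varepsilon\Lambda)^{-2}\rceil$ equal blocks. Let $\Delta_jX$ be the increment over block $j$, and let $e_j\in\mathbb R^2$ be the infima within that block, measured from its starting point. Call $(X(j/n))_j$ the skeleton. By (11), the two laws of the skeleton differ negligibly.

Let $D_0$ be the distance $\mathcal D$ between the two laws of $(\Delta_jX,e_j)$. Rescale a block to unit length and apply both parts of Lemma 4, with $\ell\asymp1/\Lambda$, $\lambda\asymp\delta\Lambda^2$ and $\beta=\min(1,2/\omega)-\kappa$. This gives
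$$D_0\preceq\delta^{1+\min(1,2/\omega)}.\tag{17}$$

Off a negligible event, all block oscillations are at most $a=\varepsilon\Lambda^2$. Then $L_i$ is determined by the skeleton and the $e_{ji}$ with $j$ in
$$R_i=\Big\{j:\ X_i((j-1)/n)\le\min_kX_i(k/n)+a\Big\}.$$
We claim that $|R_i|\le\Lambda^3$ off a negligible event. Fix a candidate for the first element of $R_i$, and let $z$ be the skeleton's height there. All elements of $R_i$ must have height at most $z+a$, and the skeleton must never fall below $z-a$. But from any height at most $z+a$, it is below $z-a$ after $\lceil\Lambda^2\rceil$ steps with probability at least $c$. The Markov property and a union bound give
$$P(|R_i|>\Lambda^3)\le n(1-c)^{\Lambda/3}.$$
The same argument applies with $3a$ in place of $a$. Put $R=R_1\cup R_2$.

*Step 2: a localized comparison.* Set $w_i=\min(\xi_i,\zeta_i)$ and $w=\max(w_1,w_2)$, and write $\bar\omega=\omega\wedge2$. For $d\ge\varepsilon$,
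$$P(w\le d)\preceq d^{\bar\omega}.\tag{18}$$
Indeed, the event $\xi_1,\xi_2\le d$ is covered by (4) or (5); changing the exponent by $O(\delta)$ costs only a constant. The event $\zeta_1,\zeta_2\le d$ is covered by time reversal. The two mixed events have probability $O(d^2)$, by the half-plane bound on the independent first and last quarters of the interval.

Let $w^0\le w$ be the version of $w$ computed from the skeleton. Let $D(x)$ be the distance $\mathcal D$ between the two conditional laws of $e_j$ given $\Delta_jX=x$. The chain rule gives $ED(\Delta_jX)\le CD_0$. For $d\ge a$ we have
$$E\Big[\sum_{j\in R}D(\Delta_jX);\ w^0\le2d\Big]\preceq D_0d^{\bar\omega}.\tag{19}$$
To see this, replace $\Delta_jX$ in the skeleton by an independent copy. Off a negligible event, $\{j\in R,\ w^0\le2d\}$ implies the corresponding event for the new skeleton, with $3a$ and $4d$ in place of $a$ and $2d$. The new event is independent of the original $\Delta_jX$. Now sum over $j$, and use Step 1, the bound $w\le w^0+a$, and (18).

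Write $X_2=X_2'+cW$, where $c$ is small and $W$ is a standard Brownian motion independent of $(X_1,X_2')$. Let $F$ be a bounded function of the skeleton, of $(\Delta_jW)_{j\notin R}$ and of $(e_j)_{j\in R}$, which vanishes unless $w^0\le2d$.

By the sentence after (11), the two joint laws of the first two arguments differ negligibly. Given these arguments, the $e_j$ with $j\in R$ are independent, and their two joint laws are at distance at most $\sum_{j\in R}D(\Delta_jX)$. We also have the elementary inequality
$$\Big|\int F\,d(P-P')\Big|^2\le2\,\mathcal D(P,P')\int F^2\,d(P+P').$$
Apply it conditionally, and then use Cauchy–Schwarz and (19). This yields
$$|E_+F-E_-F|\preceq\big[D_0d^{\bar\omega}(E_+F^2+E_-F^2)\big]^{1/2}.\tag{20}$$
For $d=1$, the restriction $w^0\le2d$ can be dropped throughout.

*Step 3: cancellation away from the corners.* Put $d_0=\varepsilon\Lambda^7$. Partition the range of $Y$ into $\{w\le d_0\}$ and $O(\log(1/\varepsilon))$ further regions. Each further region is contained either in $\{w_i>d,\ w\le2d\}$ for some $i$ and some $d\in[d_0,1)$, or in $\{w_i>1\}$, in which case we take $d=1$. We shall prove that if $|g|\le1$ is supported in one region, then
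$$|E_+g(Y)-E_-g(Y)|\preceq\big[D_0\varepsilon^{\bar\omega}(E_+g(Y)^2+E_-g(Y)^2)\big]^{1/2}.\tag{21}$$
On $\{w\le d_0\}$ this is (20). On any other region, suppose by symmetry that $w_2>d$. Write $Y_i=(\xi_i,\zeta_i)$.

Let $I$ and $I'$ be the first and last $\lfloor nd^2/\Lambda\rfloor$ blocks. Define $Y_2^*$ like $Y_2$, but omit $I\cup I'$ when taking the infimum. Off a negligible event, $X_2$ oscillates by less than $d/2$ on each of these windows. Then $g(Y)=g(Y_1,Y_2^*)$, and if this value is nonzero, $R_2$ does not meet $I\cup I'$.

Define $\tilde Y_2$ like $Y_2^*$, but from the skeleton of $X_2$ with the increments indexed by $R_1$ set to zero. Off a negligible event, $v=Y_2^*-\tilde Y_2$ satisfies
$$|v|\le C(|R_1|+1)a\le C\varepsilon\Lambda^5.$$

*The two laws of $(Y_1,\tilde Y_2)$ differ negligibly.* To see this, condition on the skeleton of $X_1$. It has the same law in both models, it determines $R_1$, and it leaves the blocks independent. From a block in $R_1$ we use only $e_{j1}$, whose conditional law is common to the two models because $X_1^+$ and $X_1^-$ have the same law. From any other block we use only $\Delta_jX_2$, whose two conditional laws differ negligibly on average, by (11).

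Both $Y_2^*$ and $\tilde Y_2$ contain the additive term
$$G=\Big(-c\sum_{j\in I\setminus R_1}\Delta_jW,\ \ c\sum_{j\in I'\setminus R_1}\Delta_jW\Big).$$
Condition on $X_1$, on $X_2'$, and on the increments of $W$ within all blocks not appearing in $G$. This fixes $Y_1$, $Y_2^*-G$ and $v$. It leaves $G$ centered Gaussian with independent components, whose variances are of order $d^2/\Lambda$ when $|R_1|\le\Lambda^3$. Let $\gamma$ be its conditional density. Translating $G$ by $v$ shows that, up to a negligible error,
$$E_\pm g(Y)=E_\pm g(Y_1,\tilde Y_2)+E_\pm\Big[g(Y_1,Y_2^*)\Big(1-\frac{\gamma(G+v)}{\gamma(G)}\Big)\Big].\tag{22}$$

At negligible cost we may restrict the last expectation to $|R_1|\le\Lambda^3$, $|v|\le C\varepsilon\Lambda^5$ and $|G|\le d$. For the term containing the density ratio, this follows by undoing the translation. With these restrictions, the factor in parentheses is $O(\varepsilon\Lambda^6/d)$. At further negligible cost, we may replace $Y_2^*$ by $Y_2$ throughout, and impose $R_2\cap(I\cup I')=\varnothing$ and, when $d<1$, $w^0\le2d$.

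The integrand is now a function $F$ of the kind allowed in (20), with $|F|\le C\Lambda^6(\varepsilon/d)|g(Y)|$. The first term on the right of (22) is the same in both models up to a negligible error. Since $(\varepsilon/d)^2d^{\bar\omega}\le\varepsilon^{\bar\omega}$, (21) follows.

*Step 4: conclusion.* Let $p_\pm$ be the densities of $Y$ with respect to a common measure, and take $g=(p_+-p_-)/(p_++p_-)$ on one region. Both $E_+g-E_-g$ and $E_+g^2+E_-g^2$ then equal the integral of $(p_+-p_-)^2/(p_++p_-)$ over that region. This integral dominates the region's contribution to $\mathcal D$. By (21) and (17),
$$\mathcal D\preceq\delta^{1+\min(1,2/\omega)}\,\varepsilon^{\omega\wedge2}.$$
If $\varrho=\rho_0$, then $\omega=\nu$ and the right side is $\delta^2\varepsilon^\nu$. If $\varrho=-\rho_0$, then $1/\omega=1-1/\nu$, and the right side is
$$\delta^2\varepsilon^\nu(\varepsilon^\nu/\delta)^{(2-\nu)/\nu}\le\delta^2\varepsilon^\nu.\qquad\square$$

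PROOF OF THEOREM 2. By reflection suppose $\rho_0>0$. Choose $\kappa$ small and then $K$ large. Take $\varrho=\rho_0$ and $\delta=\delta_N$, and define $\varepsilon$ by $\delta=c\varepsilon^s$. For a small enough $c\le1$ and large $N$, both $X^\pm$ lie in $\mathcal C(r,M)$.

We must allow for highs and lows together. Divide the day into $m=\lceil\varepsilon^{-\kappa}\rceil$ equal intervals, and reveal $X$ at their endpoints. Off a negligible event, two things hold for each coordinate. First, its oscillation on every interval is at most $m^{-1/3}$, by Bernstein's inequality. Second, the range of its revealed values exceeds $4m^{-1/3}$. For the second, note that there are of order $m^{2/3}$ disjoint revealed increments of duration about $m^{-2/3}$, and each exceeds $4m^{-1/3}$ with probability at least $c$.

For each interval and coordinate, reveal the supremum if the interval starts in the upper half of that range, and the infimum otherwise. On the good event, the unrevealed extreme cannot be an extreme of the day. So $(H,L,S)$ is a function of the revealed data.

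Given the endpoint values, the intervals are independent, and on each we observe one of four combinations of suprema and infima. By the chain rule, the distance $\mathcal D$ between the two laws of $(H,L,S)$ is at most a negligible term plus $Cm$ times the sum of four distances. Each of the four compares the laws of the increment and one such combination on a single interval.

After reflection and Brownian scaling, these are the distances in Proposition 1, with $\varepsilon\sqrt m$ in place of $\varepsilon$. Its condition on $\delta$ holds for small $\kappa$, since $\nu>1\ge s$. Hence, for $N$ days,
$$\mathcal D\le CN\delta^2\varepsilon^{\nu-C''\kappa}\le CN^{-\theta(2+\nu/s)}\varepsilon^{-C''\kappa},$$
with $C''$ independent of $\kappa$. As $\varepsilon$ is of the order of a fixed power of $N$, this tends to zero when $\kappa$ is small enough. So does the total variation distance.

Finally, suppose only returns are observed, and take $\delta=c\varepsilon^s=N^{-\theta}$. By (11), the total variation distance is at most $CN\varepsilon^{K-1}$, which tends to zero for large $K$. □

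**4. Conclusions.** When prices can jump, daily highs and lows change the problem of estimating Brownian correlation from a logarithmic one to a polynomial one. The optimal exponent is $(2-r)/(4-2r+\nu(\rho))$. It is attained by a least-squares estimator which needs no model for the jumps and no prior knowledge of $\rho$.

The result has limits. The upper and lower bounds agree in the exponent, but leave room for a factor $N^{o(1)}$. Theorem 1 is not uniform as $\rho\to0$: the harmonic function of the wedge becomes quadratic, the second bound in (7) degenerates, and we have not determined the rate there. We have also assumed that $r$ is known and that the extremes are recorded exactly. Tick size and discrete trading will restrict how small $\varepsilon$ can be in practice, and we have not studied the estimator's performance in finite samples.
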